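# Multiple Testing at Small Levels in Nonparametric Hidden Markov Models: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-state hidden Markov model (HMM), the null distribution can be learnt from the data under test. At any fixed false discovery rate (FDR) this costs no power asymptotically. We ask how small the level can be. For each model with unbounded likelihood ratio we identify a floor $t_N^*$, located where the oracle makes about $t^{-2}$ discoveries at level $t$. Far below the floor no valid procedure finds anything, although the oracle may find polynomially many signals. Far above it, a procedure with finite-sample FDR control matches the oracle. At the floor we compute the exact asymptotic probability with which a discovery can be made. The same quantity governs the family-wise error rate (FWER), under which of order $1/t_N^*$ rejections are possible.

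**Keywords:** hidden Markov models, unknown null distribution, false discovery rate, family-wise error rate, power envelope

## 1 Introduction

### 1.1 Aim of the Paper

Suppose that the truth values of $N$ hypotheses form a Markov chain, and that neither the null nor the alternative distribution is known. Abraham, Castillo and Gassiat (2022), henceforth ACG, showed that this ignorance is asymptotically free. They estimate both densities in supremum norm, essentially at the rate available from labelled samples, and threshold the estimated posterior null probabilities, or $\ell$-values. Their procedure achieves the FDR and the power of the oracle at every fixed level $t>0$. Small levels are covered because the likelihood ratio is assumed unbounded, so that some observations are overwhelming evidence of signal.

With such evidence an oracle can let $t$ tend to zero, or control the probability of even one false discovery. This suggests a question: *how small an error rate can be guaranteed when the null is learnt from the same data?*

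Let $D_N(t)$ be the oracle's expected number of true discoveries. We show that the answer is decided by $t^2D_N(t)$.

- Theorem 2 gives the obstruction. Far below an explicit level $t_N^*$, which is at least of order $N^{-1/2}$, valid procedures reject nothing with high probability. Under FWER control they can report only $O(1/t_N^*)$ observations, and only $O(\sqrt n)$ from a tail containing about $n$. This holds even when the two densities have disjoint supports.
- Theorem 3 determines the best possible probability of discovery up to $o(1)$, for both error rates. It needs no smoothness or tail regularity.
- Theorem 4 gives a procedure that controls the FDR for every $N$ and $t$. As soon as one discovery is reliably possible, it makes as many as the oracle, after an arbitrarily small relative increase in level.

The reason for the square is that an extreme observation cannot testify about the tail of the null. Only its neighbours can, and they carry bounded information about its label. The proportion of nulls among $D$ extreme observations is therefore known only to within about $D^{-1/2}$.

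### 1.2 Context

*Multiple testing.* Sun and Cai (2009) introduced $\ell$-value procedures for parametric HMMs. The closest work to ours is ACG, whose analysis uses that a positive fraction of the hypotheses is rejected and keeps $t$ fixed. Chi (2007) found a critical level for the Benjamini–Hochberg procedure, caused by a bounded likelihood ratio. That obstruction also affects the oracle, whereas ours does not.

Roquain and Verzelen (2022) determine the sparsity needed to mimic an oracle with an unknown Gaussian null, and Xiang et al. (2026) treat an unknown symmetric null. Other methods use a sample of known nulls (Mary and Roquain, 2022; Gao and Zhao, 2023), including for HMMs (Zhao and Sun, 2023). With $N$ known nulls, $p$-values have resolution $1/N$, so $D$ discoveries require only $tD\gtrsim1$.

*Hidden Markov models.* Nonparametric identifiability is due to Gassiat, Cleynen and Robin (2016). Abraham, Gassiat and Naulet (2023) quantify how estimation deteriorates near the i.i.d. submodel. The floor studied here is present at every fixed parameter. I know of no earlier result on vanishing levels or optimal FWER control in this model.

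*Borrowed tools.* Our least favourable models censor the likelihood ratio, as in Huber (1965). The matching test follows the hardest-subproblem principle of Donoho (1994). Local asymptotic normality for parametric HMMs goes back to Bickel and Ritov (1996). Estimating an unobserved loss by inverting the noise is familiar from Weissman et al. (2005).

### 1.3 Setting

Let $(\theta_i)_{i\in\mathbb Z}$ be a stationary Markov chain on $\{0,1\}$ with transition matrix $Q$ and invariant law $\pi$, and put $\lambda=\det Q$. Given $\theta$, the $X_i$ are independent with densities $f_{\theta_i}$ on a measure space $(\mathcal X,\mu)$. We observe $X_1,\dots,X_N$ and test the hypotheses $\theta_i=0$.

Write $H=(Q,f_0,f_1)$, with law $\Pi_H$ and expectation $E_H$. Put $P_jh=\int hf_j\,d\mu$ and $P_\pi=\pi_0P_0+\pi_1P_1$. Fix $\delta>0$ and a set $B$, and let $\mathcal H$ consist of all $H$ with
$$\min_{a,b}Q_{ab}\ge\delta,\qquad|\lambda|\ge\delta,\qquad P_1(B)-P_0(B)>\delta .$$
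A known separating set also appears in ACG (Section 4.3). Here it additionally tells us which state is the null.

A procedure $\psi\in\{0,1\}^N$ may be randomised. It makes $R=\sum\psi_i$ rejections, of which $V=\sum(1-\theta_i)\psi_i$ are false. We call it *FDR-valid at level $t$*, respectively *FWER-valid at level $\alpha$*, if
$$\sup_{H'\in\mathcal H}E_{H'}\frac V{R\vee1}\le t,\qquad\text{respectively}\qquad\sup_{H'\in\mathcal H}\Pi_{H'}(V\ge1)\le\alpha .$$

Power is evaluated at a fixed $H\in\mathcal H$, which we usually drop from the notation. The oracle benchmark is
$$D_N(t)=N\sup\big\{E[\theta_0\phi]:\ E[(1-\theta_0-t)\phi]\le0\big\},$$
where $\phi$ ranges over $[0,1]$-valued functions of $(X_i)_{i\in\mathbb Z}$. By averaging over shifts, $D_N(t)$ bounds the expected number of true discoveries of every procedure with $EV\le tER$, even one that knows $H$.

### 1.4 Outline of the Paper

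Section 2 defines the floor and describes the power below it and at it. Section 3 constructs the procedure for levels above it. Section 4 discusses the scope of the results. Section 5 contains the proofs, which use general facts collected in Appendix A.

## 2 The Smallest Attainable Level

### 2.1 Definition

Put $r=f_0/f_1\in[0,\infty]$ and $y=1/(1+r)$, with $r=1$ where both densities vanish. Throughout, the fixed parameter $H$ satisfies the following form of ACG's signal strength condition.

**Assumption A.** $P_1(r<\tau)>0$ for every $\tau>0$.

The posterior odds of the null at site $i$, given the whole sequence, are $\Omega_i\,r(X_i)$, where
$$\Omega_i=\frac{\Pi(\theta_i=0\mid X_j,\ j\ne i)}{\Pi(\theta_i=1\mid X_j,\ j\ne i)} .$$
Two constants summarise what the neighbours reveal:
$$\omega=\operatorname{ess\,inf}\Omega_0,\qquad I=\pi_1\operatorname{Var}(\Omega_0\mid\theta_0=1).$$
By Lemma 9, $\Omega_0$ is bounded away from zero and infinity, and $\omega=Q_{01}Q_{10}/Q_{11}^2$ if $\lambda>0$. Also $I>0$, since $X_1$ is not independent of $\theta_0$. Define
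$$\Delta_N(b)=\Big(NI\int(b/\omega-r)_+^2\,f_1\,d\mu\Big)^{1/2}.$$
We will see that this measures the statistical distance from $H$ to a model whose $\ell$-values are all at least about $b$.

**Definition.** The *floor* $t_N^*$ is the solution of $\Delta_N(t_N^*)=1$.

The function $\Delta_N$ is convex, strictly increasing and zero at zero. Hence $\Delta_N(b)\le b/t_N^*$ for $b\le t_N^*$, and the reverse holds for $b\ge t_N^*$. Moreover $t_N^*\to0$ and $t_N^*\ge\omega/\sqrt{NI}$.

**Proposition 1.** For every $a\in(0,1)$ there are $c,C>0$ such that, for all $N$ and $t\le1/2$,
$$c\,\Delta_N(at)^2\le t^2D_N(t)\le C\,\Delta_N(5t)^2 .$$

*Examples.*

(i) For exponential densities with means $1$ and $1+a$, one has $D_N(t)\asymp Nt^{1/a}$ and $t_N^*\asymp N^{-a/(2a+1)}$. The oracle keeps making discoveries down to $t\asymp N^{-a}$. The resolution limit with $N$ known nulls is $N^{-a/(a+1)}$.

(ii) For $N(0,1)$ against $N(m,1)$, with $m>0$, Mills' ratio gives
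$$t_N^*\sim\omega\exp\big(-m\sqrt{2\log N}+3m^2/2\big).$$
Here $\Delta_N(at_N^*)$ tends to zero for $a<1$ and to infinity for $a>1$.

(iii) If $P_1(f_0=0)>0$, then $t_N^*\asymp N^{-1/2}$. The oracle makes order $N$ discoveries with no error at all.

### 2.2 Theoretical Limits

**Theorem 2.** There is a constant $C$ such that the following hold for all large $N$, uniformly over levels, procedures and $K\ge1$.

(a) If $\psi$ is FDR-valid at level $t$, then $\Pi_H(R\ge1)\le C\,(t/t_N^*)^{1/2}$.

(b) If $\psi$ is FWER-valid at level $\alpha$, then $\Pi_H(R\ge K)\le\alpha+C\,\big(\alpha/(Kt_N^*)\big)^{1/2}$.

(c) If $\psi$ is FWER-valid at level $\alpha$ and $A$ is any set with $n=NP_\pi(A)\ge1$, then
$$\Pi_H\big(\#\{i:\psi_i=1,\ X_i\in A\}\ge K\big)\le\alpha+C\,(\sqrt n/K)^{1/2}.$$

Moreover, if procedures that are FDR-valid at levels $t_N\to0$ satisfy $\Pi_H(R\ge1)\to1$, then $\Delta_N(at_N)\to\infty$ for every $a>1$.

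The term $\alpha$ is unavoidable, since one may reject everything with probability $\alpha$. In Example (i), Bonferroni's procedure with a known null makes order $N^{a/(a+1)}$ discoveries. Part (b) allows only order $N^{a/(2a+1)}$.

Let $p_N^{\rm FDR}(t,K)$ and $p_N^{\rm FWER}(\alpha,K)$ be the suprema of $\Pi_H(R\ge K)$ over the corresponding valid procedures. Let $\Phi$ be the standard normal distribution function, with $\Phi^{-1}(x)=\infty$ for $x\ge1$.

**Theorem 3.** Suppose $P_1(f_0=0)=0$. Let $t_N,\alpha_N\in(0,1)$ and $1\le K_N\le N$ be arbitrary sequences. Then
$$p_N^{\rm FWER}(\alpha_N,K_N)=\inf_{b>0}\Phi\Big(\Phi^{-1}\Big(\frac{\alpha_N}{1-e^{-K_Nb}}\Big)+\Delta_N(b)\Big)+o(1).$$
If $K_N=o\big((t_N^*)^{-2}\big)$, then also
$$p_N^{\rm FDR}(t_N,K_N)=\inf_{b>0}\Phi\Big(\Phi^{-1}\Big(\frac{t_N}b\Big)+\Delta_N(b)\Big)+o(1).$$

The last expression does not involve $K_N$. Under FDR control, one discovery is therefore as hard to make as $o((t_N^*)^{-2})$ of them. In the Gaussian example the expression reduces to $\min(1,t_N/t_N^*)+o(1)$.

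For the impossibility statements we move a little tail mass from $f_1$ to $f_0$, until $r$ is nowhere much smaller than $b/\omega$. Every rejection is then false with probability at least about $b$. To attain the bound we test for this transfer, using the neighbours of the extreme observations. If the test finds none, we reject a random selection of extreme observations with favourable neighbours.

## 3 Oracle Power Above the Floor

### 3.1 Definition

Fix $\varepsilon\in(0,1/10)$ and a score $u:\mathcal X\to\mathbb R$ whose large values suggest signal. To break ties, append to each observation an independent uniform variable $U$. A *tail set* is a set $\{u>x\}\cup\{u=x,\ U>v\}$ with $x\in[-\infty,\infty]$ and $v\in[0,1]$. Tail sets are nested.

Define
$$\xi_i=\frac{P_1(B)-1_B(X_i)}{P_1(B)-P_0(B)},\qquad G_i=\pi_0+\frac{\xi_{i+1}-\pi_0}{\lambda}.$$
Then $E[\xi_i\mid\theta]=1-\theta_i$ and $E[G_i\mid\theta_i,X_i]=1-\theta_i$. Thus $G_i$ is an unbiased substitute for the null indicator that does not use $X_i$. Hats denote the versions computed with the moment estimator of Lemma 11.

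At resolution $k\ge1$, cut $\mathbb R$ at the points of $2^{-k}\mathbb Z\cap[-k,k]$. The *context* $S_i$ lists the cells containing $u(X_j)$ for $0<|j-i|\le k$. Estimate $\Pi(S_0=s\mid\theta_0=0)$ by
$$\hat p_s=\frac1{N\hat\pi_0}\sum_{k<i\le N-k}\hat\xi_i1\{S_i=s\},$$
clipped to $[0,1]$.

A *rule* of resolution $k$ assigns a tail set $A_s$ to each context. It rejects those $i\in(k,N-k]$ with $X_i\in A_{S_i}$. For a rule making $R$ rejections, put
$$n=\#\Big\{i\le N:X_i\in\bigcup_sA_s\Big\},\qquad\hat V=\sum_s\hat p_s\sum_{i<N}\hat G_i1_{A_s}(X_i).$$

**Definition.** A rule is *admissible* if $R\ge1$ and
$$\hat V\le(1-\varepsilon)tR,\qquad t^2R^3\ge M_kn^2,\tag{1}$$
where the constants $M_k=M_k(\delta,\varepsilon)\ge1$ are chosen in Section 5.3. The procedure $\hat\varphi$ applies an admissible rule with the largest $R$, over all resolutions. If there is none, it rejects nothing.

Since $n\ge R$, the procedure reports either nothing or at least $t^{-2}$ discoveries.

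### 3.2 Theoretical Guarantees

**Theorem 4.** (a) For every $N$, $t\in(0,1)$ and $u$, the procedure $\hat\varphi$ is FDR-valid at level $t$.

(b) Suppose that $y$ is a continuous nondecreasing function of $u$. If $t_N\to0$ and $\Delta_N((1-3\varepsilon)t_N)\to\infty$, then under $H$ the number of true discoveries of $\hat\varphi$ is at least
$$(1-o_P(1))\,D_N\big((1-2\varepsilon)t_N\big).$$

The condition on $\Delta_N$ holds whenever $t_N/t_N^*\to\infty$. The score $u(x)=x$ covers all continuous increasing likelihood ratios simultaneously. Any given $H$ is covered by $u=y$.

**Corollary 5.** Let $u$ be as in Theorem 4(b).

(a) Suppose some procedures that are FDR-valid at levels $t_N\to0$ make a discovery with probability tending to one. Then $\hat\varphi$, run at level $(1+5\varepsilon)t_N$, makes at least $(1-o_P(1))D_N(t_N)$ true discoveries.

(b) Fix $\alpha$, and let $K_N\to\infty$ with $K_Nt_N^*\to0$. Run $\hat\varphi$ at level $\alpha/K_N$ and, if it rejects, keep $K_N$ of its rejections uniformly at random. This procedure is FWER-valid at level $\alpha$ and makes $K_N$ discoveries with probability tending to one.

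*Proof.* Part (a) combines Theorem 4 with the last assertion of Theorem 2. In (b), the expected number of retained nulls is $K_N$ times the FDR of $\hat\varphi$, and Theorem 4(b) gives the power. ∎

## 4 Discussion

### 4.1 Applicability of the Results

*Qualitative assumptions do not remove the floor.* At fixed $N$, error rates are continuous in $(f_0,f_1)$ for the $L^1$ distance. Validity on a dense subclass therefore implies validity on $\mathcal H$. On $\mathbb R$, the smooth densities satisfying ACG's moment and signal strength conditions form such a subclass.

The competitors used for Theorem 2(a,b) and Theorem 3 have the same $Q$ as $H$, and their density ratio is proportional to $r\vee\tau$. These results thus persist if $Q$ is known and the likelihood ratio is known to be monotone.

*Relation to supremum norm estimation.* A labelled sample estimates $P_0(A)$ with error of order $\sqrt{P_0(A)/N}$. In the HMM the corresponding error is of order $\sqrt{P_\pi(A)/N}$. Supremum norm rates do not distinguish the two. At small levels the difference is decisive, because discoveries are made where $P_0(A)\ll P_\pi(A)$.

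### 4.2 Limitations

Theorem 3 is a power envelope. Its optimal procedure is valid on all of $\mathcal H$ but is tuned to $H$, and I do not claim that one procedure attains the envelope everywhere. The exact envelope is not determined when $P_1(f_0=0)>0$, or for the FDR when $K_N\asymp(t_N^*)^{-2}$. Theorems 2 and 4 still apply in these cases.

The constants $M_k$ have not been optimised for practical use. A parametric null, or a known bound on high-order derivatives, could permit extrapolation into the tail and lower the floor.

## 5 Proofs

Put $\rho=1-\delta^2$ and $\beta=\pi_0/\pi_1$. Constants may depend on $\delta$, on $H$ and on fixed auxiliary parameters. They never depend on $N$, on the level or on a competitor $H'$. Primes refer to $H'$.

### 5.1 Proofs: The Floor

*Proof of Proposition 1.* The function $\phi=1\{\Omega_0\le\omega/a,\ r(X_0)<at/\omega\}$ selects only $\ell$-values below $t$, so it is feasible. Given $\theta_0$, the variables $\Omega_0$ and $X_0$ are independent. Hence $D_N(t)\ge cNP_1(r<at/\omega)\ge c\Delta_N(at)^2/t^2$.

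Conversely, a feasible $\phi$ satisfies
$$\omega E[\theta_0\phi\,r(X_0)]\le E[(1-\theta_0)\phi]\le2tE[\theta_0\phi].$$
By Markov's inequality, at least half of $E[\theta_0\phi]$ comes from $\{r\le4t/\omega\}$. Thus $D_N(t)\le2NP_1(r\le4t/\omega)\le C\Delta_N(5t)^2/t^2$. ∎

For a set $A$ and small $\tau>0$, define the competitor $H'=(Q,f_0',f_1')$ by
$$g=\frac{1_A\,(\tau f_1-f_0)_+}{1+\beta\tau},\quad\gamma=\int g\,d\mu,\quad f_0'=\frac{f_0+g}{1+\gamma},\quad f_1'=\frac{f_1-\beta g}{1-\beta\gamma}.\tag{2}$$
Then $\gamma\le\tau$, and $r'=(r\vee\tau)(1-\beta\gamma)/(1+\gamma)$ on $A$. Put $e=\gamma+g/(f_0+f_1)$ and $e_i=e(X_i)$. We have
$$e\le2\tau,\qquad|f_j'-f_j|\le Ce\,(f_0+f_1),\qquad|y'-y|\le Ce.\tag{3}$$
Let $\mathbb P$ and $\mathbb P'$ be the laws of $X_{1:N}$ under $H$ and $H'$.

**Lemma 6.** There is $\tau_0>0$ such that for $\tau\le\tau_0$ we have $H'\in\mathcal H$ and:

(a) $\mathrm{KL}(\mathbb P',\mathbb P)\le CN\int_A(\tau-r)_+^2f_1\,d\mu$.

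(b) Put $b_\tau=\omega\tau(1-C\tau)\ge\omega\tau/2$. For every $J\subseteq\{i\le N:X_i\in A\}$,
$$\Pi'(\theta_i=1\text{ for all }i\in J\mid X_{1:N})\le(1-b_\tau)^{|J|}.$$

*Proof.* Membership in $\mathcal H$ follows from (3).

(a) Under $H$, the density of $X_i$ given $X_{1:i-1}$ is at least $\delta(f_0+f_1)$. By (3) and Lemma 9, passing to $H'$ changes it by a relative amount at most $C\sum_{1\le j\le i}\rho^{i-j}e_j=O(\tau)$. The chain rule and the bound of KL by $\chi^2$ give
$$\mathrm{KL}(\mathbb P',\mathbb P)\le CN\int e^2(f_0+f_1)\,d\mu .$$
Since $\gamma^2\le\int g^2/f_1\,d\mu$, this is at most $CN\int g^2/f_1\,d\mu$.

(b) Condition successively on the events $\theta_j=1$, $j\in J$. In Lemma 9, each conditioning amounts to setting $y_j=1$. By (3), the null odds at the next site $i$ are at least $\omega e^{-C\tau}r'(X_i)$. Its conditional null probability is therefore at least $b_\tau$. ∎

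*Proof of Theorem 2.* Take $A=\mathcal X$. By Lemma 6(b), validity at $H'$ gives
$$\Pi'(R\ge1)\le\frac t{b_\tau},\qquad\text{respectively}\qquad\Pi'(R\ge K)\le\frac\alpha{1-e^{-Kb_\tau}}\le\alpha+\frac\alpha{Kb_\tau}.\tag{4}$$
By Lemma 6(a) and Pinsker's inequality, replacing $\Pi'$ by $\Pi$ costs at most $C\Delta_N(\omega\tau)$.

In case (b) write $t=\alpha/K$. Both (a) and (b) are trivial if $t>t_N^*$. Otherwise take $\omega\tau=\sqrt{tt_N^*}$ and use $\Delta_N(\omega\tau)\le\omega\tau/t_N^*$.

For (c), use the given set $A$. The same argument gives the bound $\alpha+C/(K\tau)+C\tau\sqrt n$. Take $\tau=\tau_0(K\sqrt n)^{-1/2}$.

For the last assertion, take $A=\mathcal X$ and $\omega\tau=at_N$. Then (4) gives $\liminf\Pi'(R=0)\ge1-1/a$, while $\Pi(R=0)\to0$. By data processing, $\mathrm{KL}(\mathbb P',\mathbb P)\to\infty$. Now apply Lemma 6(a). ∎

### 5.2 Proofs: The Exact Envelope

Let $O_i$ be the null odds under $H$ given the $X_j$ with $0<|j-i|\le k$. We regard $O_i$ as a fixed bounded function of these observations. Put $I_k=\pi_1\operatorname{Var}(O_0\mid\theta_0=1)$. Lemma 9 gives $O_0\to\Omega_0$ uniformly as $k\to\infty$, so $I_k\to I$. Since $E[(1-\theta_0)h(O_0)]=E[\theta_0O_0h(O_0)]$ for bounded $h$,
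$$E[O_0\mid\theta_0=1]=\beta,\qquad\pi_0\big(E[O_0\mid\theta_0=0]-\beta\big)=I_k.\tag{5}$$

**Lemma 7.** Suppose $P_1(f_0=0)=0$. In (2), let $A=\mathcal X$, $\tau\to0$ and $\Delta_N(\omega\tau)\to\Delta\in(0,\infty)$. Then under $\mathbb P$,
$$\log\frac{d\mathbb P'}{d\mathbb P}\Rightarrow N(-\Delta^2/2,\Delta^2).$$

*Proof.* We have $N\int g^2/f_1\,d\mu\to\Delta^2/I$. By Cauchy–Schwarz, $\gamma^2\le P_1(r<\tau)\int g^2/f_1\,d\mu=o(1/N)$. Furthermore,
$$NEe_0^2=O(1),\qquad Ee_0\le3\gamma,\qquad Ee_ie_j\le9\gamma^2\quad(i\ne j).$$

Replace $(f_0,f_1)$ by $(f_0',f_1')$ one site at a time. This gives
$$\frac{d\mathbb P'}{d\mathbb P}=\prod_{i\le N}\big(1+U(\tilde\Omega_i,X_i)\big),\qquad U(w,\cdot)=\frac{w(f_0'-f_0)+f_1'-f_1}{wf_0+f_1},$$
where $\tilde\Omega_i$ is the leave-one-out odds when the sites before $i$ have already been modified. On the range of the odds, $|U|+|\partial_wU|\le Ce$.

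For $m\le\infty$, let $U_i^m=U(w,X_i)$, where $w$ is the null odds under $H$ given the observed $X_j$ with $0<|j-i|\le m$. Each $U_i^m$ is centred. By Lemma 9,
$$|U(\tilde\Omega_i,X_i)-U_i^\infty|\le Ce_i\sum_{j\ne i}\rho^{|j-i|}e_j,\qquad|U_i^\infty-U_i^m|\le C\rho^me_i .$$
The first errors have total expectation $O(N\gamma^2)=o(1)$, and $E\sum e_i^3=o(1)$. The log-likelihood ratio therefore equals
$$\sum U_i^\infty-\tfrac12\sum(U_i^\infty)^2+o_P(1).$$

Put $d_i=U_i^\infty-U_i^k$. For $|i-j|=l\ge1$ we have $|Ed_id_j|\le C_k\rho^{l/3}\gamma^2$. This is immediate for $l\le3k$. For larger $l$, replace $\infty$ by $\lfloor l/3\rfloor$ and apply Lemma 8. Consequently,
$$E\Big(\sum d_i\Big)^2\le C\rho^{2k}+o(1),\qquad E\sum\big|(U_i^\infty)^2-(U_i^k)^2\big|\le C\rho^k,$$
with $C$ independent of $k$.

Finally, $U(w,\cdot)=(w-\beta)g/(wf_0+f_1)+O(\gamma)$, and $f_0\le\tau f_1$ wherever $g>0$. Except at the $2k$ boundary sites, whose contribution is $O(\tau)$,
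$$NE(U_i^k)^2=E[\theta_0(O_0-\beta)^2]\;N\!\int\frac{g^2}{f_1}\,d\mu+o(1)\to\frac{I_k}I\Delta^2 .$$
Apply Lemma 10 to the $U_i^k$, and let $k\to\infty$. ∎

*Proof of Theorem 3.* We treat both criteria together and suppress the index $N$. For the FDR put $\alpha=t$ and $\Gamma(b)=b$. For the FWER put $t=\alpha/K$ and $\Gamma(b)=1-e^{-Kb}$. In both cases $t/b\le\alpha/\Gamma(b)\le t/b+\alpha$. Define
$$q(b)=\Phi^{-1}\big(\alpha/\Gamma(b)\big),\qquad z^*=\inf_b\{q(b)+\Delta_N(b)\}.$$
We must show that the optimal probability $p$ equals $\Phi(z^*)+o(1)$. It suffices to argue along subsequences.

*Step 1: reduction to the critical window.* Since $\Phi$ and $\Gamma$ are log-concave, $q$ is jointly convex in $(\log\alpha,b)$. So $z^*$ is continuous in $\alpha$, and it tends to $-\infty$ as $\alpha\downarrow0$. If $z^*\to\infty$, we may lower $\alpha$ until $z^*$ equals any prescribed constant, and use that $p$ is monotone in $\alpha$. Hence we may assume $z^*\le C$.

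If $t/t_N^*\to0$, Theorem 2 and trivial randomisation give $p=\alpha+o(1)$. The choice $b=\sqrt{tt_N^*}$ gives $\Phi(z^*)\le\alpha+o(1)$. The reverse bound is immediate, because $\Gamma\le1$ for the FWER and $\alpha\to0$ for the FDR. Hence we may also assume $t\ge ct_N^*$.

Fix $\eta\in(0,1)$, and let $\bar b$ minimise $q+(\Delta_N-\eta)_+$. Since $q$ is strictly decreasing where finite, $\Delta_N(\bar b)\ge\eta$. Also $\bar b>t$ and
$$\Phi^{-1}(ct_N^*/\bar b)+\bar b/t_N^*-1\le q(\bar b)+\Delta_N(\bar b)\le z^*+\eta .$$
It follows that $t\asymp\bar b\asymp t_N^*$, and that $q(\bar b)$, $\Delta_N(\bar b)$ and $z^*$ are bounded. Under either criterion, $K=o(t^{-2})$. Put $\tau=\bar b/\omega$.

*Step 2: upper bound on $p$.* By (4), every valid procedure has $\Pi'(R\ge K)\le\Phi(q(\bar b))+o(1)$ at the competitor (2) with $A=\mathcal X$. Lemma 7, Le Cam's third lemma and the Neyman–Pearson lemma yield
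$$p\le\Phi\big(q(\bar b)+\Delta_N(\bar b)\big)+o(1)\le\Phi(z^*+\eta)+o(1).$$

*Step 3: a supporting line.* Put $\chi=(1-r/\tau)_+$ and $\sigma^2=P_1\chi^2$. The first-order condition at $\bar b$ reads $-q'(\bar b)=\kappa\Delta_N'(\bar b)$, where primes denote derivatives. Here $\kappa\in(0,1]$, and $\kappa=1$ unless $\Delta_N(\bar b)=\eta$. The line
$$\Lambda(b)=\frac{\kappa\sqrt{NI}}\sigma\Big(\frac b\omega P_1\chi-P_0\chi\Big)$$
is $\kappa$ times the tangent to $\Delta_N$ at $\bar b$. The convex function $q+\Lambda$ is thus minimal at $\bar b$, so
$$q(b)+\Lambda(b)\ge z^*-\eta\qquad\text{for all }b.\tag{6}$$

The slope of $\Lambda$ is $(\Phi/\Phi')(q(\bar b))\cdot(\Gamma'/\Gamma)(\bar b)\asymp1/t$. For the FWER this uses $K\bar b=O(1)$. Together with $\Delta_N(\bar b)^2=NI\tau^2\sigma^2$ and $P_1(r<\tau)\to0$, this gives
$$N\sigma^2\asymp t^{-2},\qquad\kappa P_1\chi\asymp\sigma^2,\qquad P_1\chi=o(\sigma),\qquad P_\pi\chi^l\sim\pi_1P_1\chi^l\quad(l=1,2).\tag{7}$$

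Choose $\zeta>0$ small and then $k$ large. Put $N_1=\lfloor(1-\zeta)N\rfloor$ and $\varsigma=(N_1I_k/(NI))^{1/2}$. We can arrange that the event $\mathcal F_i=\{O_i\le(1+\zeta)\omega\}$ has positive probability, and that for large $N$,
$$q\big((1+\zeta)^4b\big)+\varsigma\Lambda(b)\ge z^*-2\eta\qquad\text{for all }b\ge0.\tag{8}$$
Indeed, when $b/t$ exceeds a large constant, the left side is at least $\Phi^{-1}(t/(2b))+cb/t\ge z^*$. On the remaining range, (8) follows from (6) once $\zeta$ and $|1-\varsigma|$ are small.

*Step 4: the procedure.* Use the first $N_1$ sites having complete windows of radius $k$ for three checks.

1. Estimate $E[h\,1\{\theta_0=j\}]$ by Lemma 11, for $j=0,1$ and $h\in\{1,O_0,O_0^2,1_{\mathcal F_0}\}$. Require each estimate to lie within $t^{1/4}$ of its value under $H$. Let $\hat\beta$ be the resulting estimate of $E[O_0\mid\theta_0=1]$.
2. Require the empirical means of $\chi$ and $\chi^2$ to lie within a factor $1\pm t^{1/4}$ of their values under $H$.
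3. With $Z$ an independent standard normal variable, require
$$T=\kappa\,\frac{\sum_i(O_i-\hat\beta)\chi(X_i)-N_1I_kP_0\chi}{\sigma\sqrt{N_1I_k}}+\sqrt{1-\kappa^2}\,Z\le z^*-3\eta .$$

In the rest of the sample, take candidate sites at a large fixed spacing, leaving the same gap after the first part. By Lemma 8, the spacing can be chosen so that, throughout $\mathcal H$, the law of each candidate's window given the first part and the earlier windows is within a factor $1+\zeta$ of its stationary law. Mark candidate $i$ with probability $\chi(X_i)1_{\mathcal F_i}$. If all checks pass and at least $K$ candidates are marked, reject the first $K$ of them. Otherwise reject nothing.

*Step 5: validity.* Let $H'=H_N'$ be any sequence in $\mathcal H$. Call $H'$ *close* if its population values satisfy checks 1 and 2 with tolerance $2t^{1/4}$.

Suppose $H'$ is not close. The estimates in check 1 have mean squared error $O(1/N)$. The empirical mean of $\chi^l$ has variance at most $CP_\pi'\chi^l/N$. Chebyshev's inequality and (7) bound the probability of passing by $C/(N\sigma^2t^{1/2})=O(t^{3/2})=o(\alpha)$. So we may assume that $H'$ is close.

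Put $b'=\omega P_0'\chi/P_1\chi$ and $w_j=\Pi'(\mathcal F_0,\theta_0=j)$. Under the stationary law, a marked site is null with probability
$$m=\frac{w_0P_0'\chi}{w_0P_0'\chi+w_1P_1'\chi}.$$
Closeness gives $m\le Cb'$ and $w_0/w_1\le(1+\zeta+o(1))\omega$. If $b'\to0$, it also gives $P_1'\chi\sim P_1\chi$, and hence $m\le(1+\zeta+o(1))b'$.

Given the past, each successive marked candidate is null with probability at most $(1+\zeta)^2m$. Conditionally on passing the checks, the error rate is therefore at most $C\alpha b'/t$. If $b'\to0$, it is eventually at most $\Gamma((1+\zeta)^4b')$.

Let $T^\circ$ be $T$ with $\hat\beta$ replaced by $\beta'=E'[O_0\mid\theta_0=1]$. When checks 1 and 2 pass,
$$|T-T^\circ|\le C\sqrt N\,|\hat\beta-\beta'|\,P_1\chi/\sigma .$$
On that event this has second moment $o(1)$, by Lemma 11 and (7). Since $O_0$ and $X_0$ are independent given $\theta_0$, closeness and (5) give
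$$E'[(O_0-\beta')\chi(X_0)]=(I_k+o(1))P_0'\chi .$$
Thus $E'T^\circ=\varsigma\Lambda((1+o(1))b')$. Lemma 8 gives $\operatorname{Var}'T^\circ\le C$. Along subsequences, there are two cases.

If $b'/t\to\infty$, Chebyshev's inequality bounds the probability of passing by $C(t/b')^2$. The error rate is at most $C\alpha t/b'=o(\alpha)$.

If $b'=O(t)$, then (7) gives $\kappa^2P_0'\chi^2\le\kappa P_0'\chi=O(t\sigma^2)$. By closeness,
$$\kappa^2E'\big[(O_0-\beta')^2\chi(X_0)^2\big]=(\kappa^2+o(1))\,I_k\sigma^2 .$$
Lemma 10 applies with envelope $C\chi/(\sigma\sqrt N)$, again by (7). It shows that $T^\circ-\varsigma\Lambda(b')\Rightarrow N(0,1)$. Since $z^*$ and $\Lambda(b')$ are bounded, the probability of passing is eventually at most $\Phi(z^*-2\eta-\varsigma\Lambda(b'))$. By (8), its product with $\Gamma((1+\zeta)^4b')$ is at most $\alpha$.

The sequence $H_N'$ was arbitrary, so the procedure is valid for all large $N$.

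*Step 6: power.* Under $H$, checks 1 and 2 pass with probability tending to one. Here $b'\le\bar b$ and $\Lambda(b')=0$, so $T\Rightarrow N(0,1)$. The number of marks dominates a binomial variable with mean at least $cNP_1\chi\ge cN\sigma^2\asymp t^{-2}$. Since $K=o(t^{-2})$, we get $p\ge\Phi(z^*-3\eta)-o(1)$. Let $\eta\downarrow0$. ∎

### 5.3 Proofs: Oracle Power

*Proof of Theorem 4(a).* Here $H\in\mathcal H$ is arbitrary and constants depend only on $\delta$ and $k$. For a rule of resolution $k$, put
$$\bar n=NP_\pi\Big(\bigcup_sA_s\Big),\qquad\bar V=N\sum_s\Pi(S_0=s,\theta_0=0)P_0(A_s),$$
and let $\mathcal E=|V-\bar V|+|\hat V-\bar V|+|n-\bar n|$. We claim that
$$E\sup_{\text{rules with }\bar n\le a}\mathcal E^2\le C_ka\qquad(a\ge1).\tag{9}$$

If $\hat p_s$ and $\hat G_i$ are replaced by their true versions, (9) follows from Lemma 12. One takes $W_i=(1-\theta_i)1\{S_i=s\}$, $W_i=G_i$ and $W_i=1$, and notes that boundary sites contribute at most $C_k$.

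By Lemma 11, the replacement changes $\hat V$ by at most $Yn$, where $Y\le C_k$ does not depend on the rule and $EY^2\le C_k/N$. Now $Yn\le Y\bar n+C_k|n-\bar n|$ and $\bar n^2\le Na$. This proves (9).

Define
$$Z_k=\sup_{\text{rules}}\frac{\mathcal E}{(\bar n\vee t^{-2})^{2/3}\,t^{1/3}} .$$
Applying (9) with $a=2^jt^{-2}$ and summing over $j\ge0$ gives $EZ_k^2\le C_k$, after enlarging $C_k$.

An admissible rule has $n\ge R\ge M_kt^{-2}$. If $\bar n\le2n$, then (1) gives
$$V/R\le(1-\varepsilon)t+2tZ_kM_k^{-1/3}.$$
If $\bar n>2n$, then $\bar n/2\le Z_k\bar n^{2/3}t^{1/3}$. Hence $1\le2tZ_kM_k^{-1/3}$, and the same bound holds trivially. Choose the $M_k$ so that $2\sum_kC_k^{1/2}M_k^{-1/3}\le\varepsilon$, and take expectations. ∎

*Proof of Theorem 4(b).* Put $t_1=(1-2\varepsilon)t$ and $D=D_N(t_1)$. Proposition 1 gives $t^2D\to\infty$. Take $\phi$ feasible at level $t_1$ with $NE[\theta_0\phi]=(1-o(1))D$. By Lemma 9 and the assumption on $y$, there is a fixed $k$ such that $\Omega_0$ varies by a factor at most $1+\varepsilon$ within each context.

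For each context of positive probability, choose a tail set $A_s\subseteq\{y>0\}$ with
$$P_1(A_s)=E[\phi\mid S_0=s,\theta_0=1].$$
For the other contexts take $A_s=\emptyset$. Among $[0,1]$-valued functions with this $P_1$-mean, $1_{A_s}$ minimises the integral against $rf_1$, because $r$ is nonincreasing in $u$. Moreover,
$$E[(1-\theta_0)\phi]\ge E[\theta_0\Omega_0r(X_0)\phi],\qquad\Pi(S_0=s,\theta_0=0)=E[\theta_0\Omega_01\{S_0=s\}].$$
Since $X_0$ and $S_0$ are independent given $\theta_0$, these facts imply
$$\bar V\le(1+\varepsilon)NE[(1-\theta_0)\phi]\le\frac{(1+\varepsilon)t_1}{1-t_1}\,D .$$

This deterministic rule has $ER=(1+o(1))D$. It also has $\bar n=O(D)$, because each context used has fixed positive probability under both labels. Lemma 8 and (9) give
$$R=(1+o_P(1))D,\qquad n=O_P(D),\qquad\hat V=\bar V+O_P(\sqrt D)=\bar V+o_P(tD).$$
As $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, the rule is admissible with probability tending to one. So $\hat\varphi$ makes at least $(1-o_P(1))D$ rejections. By part (a), the proportion of false ones tends to zero in probability. ∎

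## Appendix A. Auxiliary Results

Constants here depend only on $\delta$ and, where indicated, on $k$. A sequence $(W_i)$ is *$k$-local* if $W_i$ is a function of $(X_j,\theta_j)_{|j-i|\le k}$, the same function for every $i$.

**Lemma 8.** For $m\ge1$, the conditional law of $(X_j,\theta_j)_{j\ge m}$ given $(X_j,\theta_j)_{j\le0}$ has density within $1\pm\rho^m/\delta$ with respect to its unconditional law. Hence functions $W,W'$ of these two blocks satisfy $|\operatorname{Cov}(W,W')|\le\delta^{-1}\rho^mE|W|\,E|W'|$. For $k$-local sequences, $\operatorname{Var}\sum_{i\le N}W_i\le C_kNEW_0^2$.

*Proof.* We have $(Q^m)_{ab}=\pi_b+\lambda^m(1\{a=b\}-\pi_b)$, with $\pi_b\ge\delta$ and $|\lambda|\le\rho$. For the variance, use Cauchy–Schwarz at lags up to $2k$ and the covariance bound beyond. ∎

The next lemma is a two-state form of a standard stability estimate; compare De Castro, Gassiat and Le Corff (2017). For $\mathbf y\in[0,1]^{\mathbb Z\setminus\{0\}}$, let $F(\mathbf y)$ be the null odds at site $0$ when site $j$ carries likelihood weights $(1-y_j,y_j)$. An observation corresponds to $y_j=y(X_j)$, and an unobserved site to $y_j=1/2$.

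**Lemma 9.** The function $F$ is well defined, is bounded away from zero and infinity, and satisfies
$$|\log F(\mathbf y)-\log F(\mathbf y')|\le C\sum_{j\ne0}\rho^{|j|}|y_j-y_j'| .$$
Under Assumption A, $\omega$ is the minimum of $F$ over all $y_j\in[y_-,1]$, where $y_-=\operatorname{ess\,inf}y(X_0)\le1/2$.

*Proof.* By reversibility, $F=(\pi_1/\pi_0)s^-s^+$. The two factors are obtained by iterating, towards site $0$ from either side, the maps
$$s\mapsto\frac{Q_{00}s(1-y_j)+Q_{10}y_j}{Q_{01}s(1-y_j)+Q_{11}y_j}.$$
These maps take values in $[\delta,1/\delta]$, and for $s$ in that interval their logarithms are uniformly Lipschitz in $y_j$. The derivative of the logarithm in $\log s$ is a difference of two probabilities whose odds ratio lies in $[\delta^2,\delta^{-2}]$. Its modulus is thus at most $\rho$. This proves the first assertions.

In each coordinate $F$ is a ratio of affine functions, hence monotone. Its minimum is therefore attained with every $y_j\in\{y_-,1\}$. Every neighbourhood of such a point has positive probability, because any $m$ observations have joint density at least $\delta^m\prod(f_0+f_1)$. If $\lambda>0$, the minimum occurs at $y_{\pm1}=1$ and equals $Q_{01}Q_{10}/Q_{11}^2$. ∎

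**Lemma 10.** Fix $k$, and let $H\in\mathcal H$ and the $k$-local sequence $W_i$ depend on $N$. Suppose $|W_i|\le e(X_i)$, where $\|e\|_\infty\to0$, $NP_\pi e^2=O(1)$ and $N(P_\pi e)^2\to0$. If $NEW_0^2\to v$, then
$$\sum_{i\le N}(W_i-EW_i)\Rightarrow N(0,v),\qquad\sum_{i\le N}W_i^2\to v\ \text{ in probability}.$$

*Proof.* The second claim follows from Lemma 8, since $NEW_0^4\to0$.

The $k$-local variables $E[W_i\mid\theta]$ and $E[W_i^2\mid\theta]$ are uniformly $o(N^{-1/2})$ and $O(1/N)$ respectively. By Lemma 8, their sums differ from their means by $o_P(1)$. Given $\theta$, the $W_i$ are $2k$-dependent, and $E[|W_iW_j|\mid\theta]=o(1/N)$ uniformly for $i\ne j$. So the conditional variance of the sum tends to $v$ in probability, and the conditional third absolute moments have sum $O(\|e\|_\infty)$.

If $v=0$, use Chebyshev's inequality. Otherwise apply, conditionally on $\theta$, Theorem 2.6 of Chen and Shao (2004). It states that if centred $m$-dependent variables $Y_i$ have a sum of variance one, then that sum is within Kolmogorov distance $C_m\sum E|Y_i|^3$ of $N(0,1)$. ∎

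**Lemma 11.** There is an estimator of $\vartheta=(Q,P_0(B),P_1(B))$, with values in the closure of its parameter set, whose mean squared error is at most $C/N$ on $\mathcal H$. If $h$ is a function of $(X_j)_{0<|j|\le k}$ bounded by one, with shifts $h_i$, then the empirical means of $h_i\hat\xi_i$ and $h_i(1-\hat\xi_i)$ estimate $E[h(1-\theta_0)]$ and $E[h\theta_0]$ with mean squared error at most $C_k/N$.

*Proof.* We use the moment inversion of Abraham, Gassiat and Naulet (2023). Put $d=P_1(B)-P_0(B)$ and $Y_i=1_B(X_i)-P_\pi(B)$. Then
$$m_1=EY_0Y_1=\pi_0\pi_1d^2\lambda,\qquad m_2=EY_0Y_2=\lambda m_1,\qquad m_3=EY_0Y_1Y_2=(\pi_0-\pi_1)d\,m_2 .$$
Hence $\lambda=m_2/m_1$, $d^2=(m_3/m_2)^2+4m_1^2/m_2$ and $\pi_0-\pi_1=m_3/(dm_2)$. Since $d\ge\delta$, these formulae make $\vartheta$ a Lipschitz function of the law of three consecutive indicators $1_B(X_i)$. Take the minimum distance estimator based on their empirical law, and apply Lemma 8.

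The second claim follows from Lemma 8, the identity $E[h\xi_0]=E[h(1-\theta_0)]$ and the Lipschitz dependence of $\xi_0$ on $\vartheta$. ∎

**Lemma 12.** Let $W_i$ be $k$-local, bounded by one, and not a function of $X_i$. For any set $A_0$, with the supremum taken over tail sets $A\subseteq A_0$,
$$E\sup_A\Big|\sum_{i\le N}\big(W_i1_A(X_i)-E[W_i1_A(X_i)]\big)\Big|^2\le C_kNP_\pi(A_0).$$

*Proof.* Given $\theta$, the uncentred sum has mean $\sum_jP_j(A)\sum_i1\{\theta_i=j\}E[W_i\mid\theta]$. By Lemma 8, the supremum of its fluctuations has second moment at most $C_kN\max_jP_j(A_0)^2\le C_kNP_\pi(A_0)$.

For the remainder, condition on $\theta$ and split the indices into residue classes modulo $2k+1$. Within a class the terms are independent, so we may symmetrise. Given the data, the sets $\{i:X_i\in A\}$ are nested. The symmetrised supremum is thus a maximum of partial sums of independent centred variables. Doob's inequality bounds its second moment by $4\sum_i1_{A_0}(X_i)$. Take expectations. ∎
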